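# Convergence of the general modulus-based matrix splitting method for quasi-complementarity problems with a large nonlinear term

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general modulus-based matrix splitting (GMMS) method of Zhou, Shen, Yang and Shi [21] solves quasi-complementarity problems with a system matrix $A$, an obstacle $\Phi$ and a nonlinear term $\Psi$. Its convergence theorem for $H_+$-matrices requires the componentwise Lipschitz constants $l_1$ of $\Phi$ and $l_2$ of $\Psi$ to be small. We determine when the restriction on $l_2$ can be removed by taking one parameter matrix to be a large multiple of the other. Let $A$ be an irreducible $H_+$-matrix, let the splitting be arbitrary, let $s$ inner steps be used, and let $\Psi$ obey a one-sided growth bound at infinity. Then the method approaches the solution set for all such problems and all initial vectors if and only if $A$ is diagonally symmetrizable and $l_1<2s/(2s+1)$. In this case there may be exponentially many solutions, yet for almost every constant vector $q$ each iteration sequence converges linearly to one of them. For an arbitrary $H_+$-matrix, a lower bound on the slopes of $\Psi$ gives linear convergence for large parameters under the same sharp bound on $l_1$. For symmetrizable matrices and suitable initial vectors, noncontractive obstacles such as $\arctan$ are also covered.

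**Keywords:** quasi-complementarity problem; modulus-based iteration method; symmetrizable matrix; Lyapunov function; convergence

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and mappings $\Phi,\Psi:\mathbb R^n\to\mathbb R^n$, the quasi-complementarity problem (QCP) asks for $z\in\mathbb R^n$ such that

$$F(z):=Az+q+\Psi(z)\ge0,\qquad z-\Phi(z)\ge0,\qquad F(z)^T(z-\Phi(z))=0.\tag{1.1}$$

Inequalities, absolute values, maxima and minima are understood componentwise. The choices $\Psi=0$, $\Phi=0$ and $\Phi=\Psi=0$ give the implicit, the weakly nonlinear and the linear complementarity problem, respectively. Such problems describe contact, free boundaries and economic equilibria; see [6, 8].

Bai [2] introduced the modulus-based matrix splitting methods for the linear problem, and Li [14] added a second parameter matrix. A recent survey is [12]. Inner-outer versions were developed for implicit problems in [5, 10, 19] and for the QCP in [17, 20]; see [11] for a later relaxation variant. Zhou, Shen, Yang and Shi [21] proposed the following scheme, in which $\Omega_1,\Omega_2$ are positive diagonal matrices and $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$.

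**Method 1.1.** [21] (The GMMS method with $s\ge1$ inner steps)

Choose $z^{(0)}$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Set $x^{(0)}=\frac12\big(\Omega_1^{-1}(z^{(k)}-\Phi(z^{(k)}))-\Omega_2^{-1}F(z^{(k)})\big)$.

*Step 2.* For $j=0,\dots,s-1$, solve
$$(\Omega_2+M_{\Omega_1})x^{(j+1)}=N_{\Omega_1}x^{(j)}+(\Omega_2-A\Omega_1)|x^{(j)}|-A\Phi(z^{(k)})-\Psi(z^{(k)})-q .$$

*Step 3.* Set $z^{(k+1)}=\Omega_1(|x^{(s)}|+x^{(s)})+\Phi(z^{(k)})$.

Step 3 is the update used in the analysis in [21]; formula (2.4) there prints a scalar in place of $\Omega_1$.

Let $A$ be an $H_+$-matrix. This means that its diagonal is positive and that its comparison matrix $\langle A\rangle$, with entries $|a_{ii}|$ on the diagonal and $-|a_{ij}|$ elsewhere, is a nonsingular $M$-matrix. Put $\lambda=1/\rho(\langle A\rangle^{-1})$. The main result of [21], Theorem 3.1, assumes

$$|\Phi(x)-\Phi(y)|\le l_1|x-y|,\qquad|\Psi(x)-\Psi(y)|\le l_2|x-y|,\tag{1.2}$$

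which forces $\Phi_i$ and $\Psi_i$ to depend on the $i$th variable only. It also assumes an $H$-splitting (that is, $\langle M_{\Omega_1}\rangle-|N_{\Omega_1}|$ is a nonsingular $M$-matrix), a lower bound on $\Omega_2$, and

$$\|\delta_1\|_2+2\|\Omega_1\delta_2\|_2+l_1<1,\tag{1.3}$$

where
$$\delta_1=(\Omega_2+\langle M_{\Omega_1}\rangle)^{-1}(|N_{\Omega_1}|+|\Omega_2-A\Omega_1|),\qquad\delta_2=(\Omega_2+\langle M_{\Omega_1}\rangle)^{-1}(l_1|A|+l_2I).$$

The conclusion is convergence to a unique solution from feasible initial vectors, and the proof takes $s$ sufficiently large. As shown in Section 4.3, for scalar $\Omega_1$ condition (1.3) confines the Lipschitz constants to the triangle

$$2l_1+l_2/\lambda<1.\tag{1.4}$$

For the five-point Laplacian, $\lambda$ tends to zero as the grid grows, so very little nonlinearity is allowed. To our knowledge, the other convergence theorems for these inner-outer methods are also contraction estimates, and hence cannot apply when (1.1) has several solutions.

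We leave Method 1.1 unchanged and ask when $l_2$ may be arbitrary. Some condition at infinity is needed for solvability: if $n=1$, $\Phi=0$, $\Psi(z)=-\lambda z$ and $q<0$, there is no solution. We use

$$\liminf_{t\to+\infty}\Psi_i(t)/t>-\lambda,\qquad i=1,\dots,n,\tag{1.5}$$

which holds for every bounded $\Psi$. For any splitting, any $s$, and $\Omega_2=\omega\Omega_1$ with $\omega$ large, we prove the following under (1.2).

- Let $A$ be *symmetrizable*, meaning that $PA$ is symmetric for some positive diagonal $P$. If $l_1<2s/(2s+1)$ and (1.5) holds, the iterates approach the solution set for every $l_2$. For almost every $q$ they converge linearly to a solution (Theorem 3.1).
- For irreducible $A$, symmetrizability and the bound on $l_1$ are both necessary for the first assertion to hold for all data and all initial vectors (Theorem 4.1).
- For any $H_+$-matrix, the same bound on $l_1$ gives linear convergence for every $l_2$, provided the slopes of $\Psi$ are at least $-\sigma$ for some $\sigma<\lambda$ (Theorem 3.2). This includes every problem in the triangle (1.4).

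The price is the size of $\omega$, which must in general grow with $l_2$. Thus these results enlarge the class of problems, but they do not cover every parameter choice that [21] allows for small $l_1,l_2$. Theorem 3.3 treats noncontractive obstacles, and one of its two alternatives keeps the parameter range of [21].

Merit functions are an established tool for nonconvex splitting methods. The closest work of this kind known to us is that of Li, Liu and Pong [13] on the Peaceman–Rachford iteration. It does not cover Method 1.1, which splits the matrix, restarts the inner iteration and lags the obstacle. The passage from descent and an error bound to a linear rate follows Luo and Tseng [15]. The main new ingredients here are an explicit model of one outer step and a correction of the energy that decreases up to the exact threshold for $l_1$.

Section 2 derives the model, and Section 3 proves convergence. Section 4 proves sharpness and compares the results with [21]. Section 5 concludes.

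## 2. The GMMS iteration method in residual form

Write $y_\pm=\max(\pm y,0)$, and set
$$\Omega=\Omega_2\Omega_1^{-1},\qquad M=M_{\Omega_1}\Omega_1^{-1},\qquad N=M-A.$$
For $z\in\mathbb R^n$, let $z'$ be the next outer iterate and define
$$u=z-\Phi(z),\qquad f=\Omega^{-1}F(z),\qquad r=\min(u,f).$$
Then $z$ solves (1.1) exactly when $r=0$. In the variables $y^j=2\Omega_1x^{(j)}$, Method 1.1 reads

$$\begin{aligned}&y^0=u-f,\qquad z'=\Phi(z)+y^s_+,\\&y^{j+1}=|y^j|-2f-\Omega^{-1}M(y^{j+1}-y^j)-2\Omega^{-1}A(y^j_+-u).\end{aligned}\tag{2.1}$$

Unless stated otherwise, $\Omega=\omega I$ and $h=1/\omega$. Given a positive diagonal matrix $P=\operatorname{diag}(p_i)$, we use the inner product $(x,y)=x^TPy$, its norm $\|\cdot\|$ and the induced matrix norm. Put
$$L_0=\|A\|+\|M\|,\qquad L=L_0+l_2,\qquad\alpha=2s-1,\qquad\beta=2s+1.$$
Under (1.2), $F$ is $L$-Lipschitz in this norm.

**Lemma 2.1.** *Let $\omega\ge3sL_0$, let $\Phi,\Psi$ be arbitrary, and define*
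$$\hat z=\max\{\Phi(z),\ z-\beta f,\ 2\Phi(z)-z-\alpha f\}.$$
*Then the step is well defined, and there is a vector $\varepsilon\ge0$ such that*

$$\|z'-z\|\le5s\|r\|,\qquad|z'-\hat z|\le\varepsilon,\qquad\|\varepsilon\|\le4s^2hL_0\|r\|,\tag{2.2}$$

$$z_i'\ne\hat z_i\ \Longrightarrow\ |f_i|\le|r_i|+\varepsilon_i.\tag{2.3}$$

*Proof.* The matrix $I+hM$ is nonsingular because $h\|M\|<1$. By (2.1) and $y^0_+=u-r$, the increments $d^j=y^{j+1}-y^j$ satisfy
$$(I+hM)d^0=-2(I-hA)r,$$
$$(I+hM)d^j=|y^j|-|y^{j-1}|+hMd^{j-1}-2hA(y_+^j-y_+^{j-1}),\qquad j\ge1.$$
Hence $\|d^j\|\le2\theta^{j+1}\|r\|$, where $\theta=(1+hL_0)/(1-hL_0)$. Since $\log\frac{1+x}{1-x}$ is convex on $[0,1)$ and $hL_0\le1/(3s)$, we have $\theta^s\le2$. Therefore
$$\|d^j\|\le4\|r\|\quad(j<s),\qquad\|y_+^j-u\|\le(4j+1)\|r\|\quad(j\le s).$$
The first bound in (2.2) follows from $z'-z=y^s_+-u$.

Define $Y^0=u-f$, $Y^{j+1}=|Y^j|-2f$ and $\varepsilon=|y^s-Y^s|$. Comparison with (2.1) gives
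$$\|y^{j+1}-Y^{j+1}\|\le\|y^j-Y^j\|+(8j+4)hL_0\|r\|,$$
and summation gives the last bound in (2.2).

Now fix one component. If $f\le0$, then $Y^j=|u-f|-2jf$ for all $j\ge1$. If $f>0$, this formula holds up to the first $j\ge1$ with $Y^j\le0$, and from then on $Y^j\in[-2f,0]$. In both cases
$$Y^s_+=(|u-f|-2sf)_+=\max\{0,\ u-\beta f,\ -u-\alpha f\}.$$
Thus $\hat z=\Phi(z)+Y_+^s$ and $|z'-\hat z|\le\varepsilon$.

If $f\le0$ or $f\le u$, then $|f|\le|r|$ and (2.3) is clear. Otherwise $f>0$ and $r=u$. Then
$$|Y^{j+1}+f|=\big||Y^j|-f\big|\le|Y^j+f|,$$
so $Y^s\le|r|-f$. If $z'\ne\hat z$, one of $y^s,Y^s$ is positive. Hence $Y^s+\varepsilon>0$, which proves (2.3). ∎

**Remark 2.1.** If $y^0,\dots,y^s\ge0$, then (2.1) is linear in $y^j-u$ and $f$. In this case $z'=z-hB_hF(z)$, where the matrix $B_h$ depends only on $h,A,M,s$ and tends to $\beta I$ as $h\to0$. This happens near every solution with $z>\Phi(z)$.

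## 3. Convergence analysis

Put $\ell=2s/(2s+1)$. Until the end of Section 3.2 we assume (1.2) with $\gamma:=\ell-l_1>0$.

The mapping $\Phi$ has a fixed point $c$. Replacing $z$ by $z-c$ preserves (1.2), (1.5) and (2.1), and only translates $q$. We therefore take $c=0$ in the proofs. Then $u_i$ has the sign of $z_i$, and

$$|z_i|/\beta\le|u_i|\le(1+l_1)|z_i|.\tag{3.1}$$

In particular, (1.1) is equivalent to $\min(z,F(z))=0$.

The iterates may have negative components, and we add a term to the energy to account for them. Set $\kappa=1/\ell$ and $b=\ell\beta/(1+\ell)$. Direct calculation gives

$$1<\kappa\le\tfrac32,\qquad s\le b\le\tfrac65s,\qquad\alpha\le b^2,\qquad2\ell+1=\kappa+\alpha/b.\tag{3.2}$$

For real $t$ and $f$, define
$$W(t,f)=t_-\big[(1+\kappa)f_++2(t_--bf_+)_+\big],\qquad H(t,f)=ft+W(t,f).$$
Thus $H(t,f)=ft$ for $t\ge0$, and $H(t,f)=ft+2t_-^2$ for $f\le0$. For $v,f\ge0$,

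$$H(-v,f)=v\big[\kappa f+2(v-bf)_+\big]\ge v\big[f+(v-bf)_+\big]\ge v\max\{f,v/b\}.\tag{3.3}$$

**Lemma 3.1.** *Let $t,\varphi,f$ be real numbers with $|\varphi|\le l_1|t|$. Put*
$$u=t-\varphi,\qquad r=\min(u,f),\qquad R=|r|\max\{|r|,|f|\},$$
$$\hat t=\max\{\varphi,\ t-\beta f,\ 2\varphi-t-\alpha f\}.$$
*Then $t_-\le\beta|r|$, $\hat t_-\le\beta|r|$, and*
$$H(t,f)-H(\hat t,f)\ge\frac{\gamma}{5s}R.$$

*Proof.* If $t<0$, then $\hat t_-\le l_1t_-$ and $t_-\le\beta|u|\le\beta|r|$. If $t\ge0$, then $u\ge0$ and $\hat t=t-\min(u,\beta f)\ge-\beta|r|$. This proves the first two bounds. Write $X=H(t,f)-H(\hat t,f)$.

*Case 1: $f\le0$.* Here $R=r^2$, $\hat t\ge t-\min(u,\beta f)\ge t+|r|$, and $\hat t_-\le l_1t_-$. Hence
$$X\ge|f||r|+2(1-l_1^2)t_-^2.$$
If $r=f$, then $X\ge R$. Otherwise $r=u<0$ and $|r|\le(1+l_1)t_-$, so $X\ge(1-l_1)R\ge\gamma R$.

*Case 2: $f>0$ and $t\ge0$.* Here $R=fr$. If $\hat t\ge0$, then $X=f\min(u,\beta f)\ge R$. If $\hat t=-v<0$, then $v\le l_1t\le\ell t$ and $v\le\beta f-t$, which together give $v\le bf$. Consequently
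$$X=ft-\kappa fv\ge(1-\kappa l_1)ft\ge\gamma ft\ge\gamma R/2.$$

*Case 3: $f>0$ and $t=-v<0$.* Let $J=v[f+(v-bf)_+]$. Since $|r|\le2v$, (3.3) gives $R\le4bJ\le5sJ$. It suffices to show that $X\ge\gamma J$.

If $\hat t\le0$, then $H(\hat t,f)\le l_1H(t,f)$, so $X\ge(1-l_1)J$. If $\hat t>0$, then
$$H(\hat t,f)=f\hat t\le\max\{l_1fv,\ (2l_1+1)fv-\alpha f^2\}.$$
By (3.2), the second entry satisfies
$$(2l_1+1)fv-\alpha f^2=(\kappa-2\gamma)fv+\frac\alpha bf(v-bf)\le(\kappa-2\gamma)fv+v(v-bf)_+.$$
Subtracting either entry from the expression for $H(-v,f)$ in (3.3) leaves at least $\gamma J$. ∎

Define
$$\mathcal W(z)=\sum_ip_iW(z_i,f_i),\qquad\mathcal R(z)=\sum_ip_iR_i,\qquad R_i=|r_i|\max\{|r_i|,|f_i|\}.$$
Note that $\mathcal R(z)\ge\|r\|^2$. The next estimate uses no symmetry.

**Lemma 3.2.** *Let $\nu=\gamma/(10s)$. If $\omega\ge1500s^4L/\gamma$, then for every $z$,*

$$(f,z'-z)+\mathcal W(z')-\mathcal W(z)+\frac{hL}2\|z'-z\|^2\le-\nu\mathcal R(z).\tag{3.4}$$

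*Proof.* Put $f'=hF(z')$. The first three terms of (3.4) add up to
$$\sum_ip_i\Big\{[H(\hat z_i,f_i)-H(z_i,f_i)]+[H(z_i',f_i)-H(\hat z_i,f_i)]+[W(z_i',f_i')-W(z_i',f_i)]\Big\}.$$
By Lemma 3.1, the first brackets contribute at most $-2\nu\mathcal R(z)$.

The functions $H$ and $W$ are continuous and piecewise polynomial, and
$$|\partial_tH|\le\tfrac32|f|+4t_-,\qquad|\partial_fW|\le3s\,t_-.$$
On the segment between $\hat z_i$ and $z_i'$ we have $t_-\le\beta|r_i|+\varepsilon_i$. Also $\|\varepsilon\|\le\|r\|$ by (2.2). By (2.3), the second brackets therefore contribute at most
$$\sum_ip_i\Big[\tfrac32(|r_i|+\varepsilon_i)+4(\beta|r_i|+\varepsilon_i)\Big]\varepsilon_i\le(4\beta+7)\|r\|\|\varepsilon\|\le76s^3hL\|r\|^2.$$
Since $\|z'_-\|\le4s\|r\|$ and $\|f'-f\|\le5shL\|r\|$, the third brackets contribute at most $60s^3hL\|r\|^2$. The last term on the left of (3.4) is at most $13s^2hL\|r\|^2$. These three errors total at most $150s^3hL\|r\|^2\le\nu\mathcal R(z)$. ∎

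**Lemma 3.3.** *Let $z^*$ solve (1.1), and put $f^*=hF(z^*)$ and $Q(z)=(f^*,z)+\mathcal W(z)$. Then $Q(z)\le4\beta^2\mathcal R(z)$ near $z^*$.*

*Proof.* The bound $(z_i)_-\le\beta|r_i|$ gives $W(z_i,f_i)\le3\beta^2R_i$. If $f_i^*>0$, then $z_i^*=0$, so near $z^*$ we have $r_i=u_i$ and $f_i\ge f_i^*/2$. By (3.1), $f_i^*|z_i|\le2\beta R_i$. ∎

The last lemma is a Lipschitz version of the familiar genericity argument based on Sard's theorem (compare [18]), applied to Robinson's normal map [16].

**Lemma 3.4.** *Let $\Psi$ be Lipschitz. For almost every $q$, each solution $z^*$ of $\min(z,F(z))=0$ has a neighbourhood on which*
$$\|z-z^*\|\le C\|\min(z,F(z))\|$$
*for some constant $C$. In particular, the solutions are isolated.*

*Proof.* The map $\mathcal N(y)=Ay_++\Psi(y_+)-y_-$ is Lipschitz. By Rademacher's theorem and the area formula [7], it is differentiable almost everywhere, and $\operatorname{meas}\mathcal N(S)\le\int_S|\det\mathcal N'|$ for measurable $S$. Let $S$ be the set where the derivative is singular or does not exist. Then $\mathcal N(S)$ is a null set.

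Suppose that $-q\notin\mathcal N(S)$. The point $y^*=z^*-F(z^*)$ satisfies $\mathcal N(y^*)=-q$, so $y^*\notin S$ and $\|y-y^*\|\le C_1\|\mathcal N(y)+q\|$ near $y^*$. For $z$ near $z^*$, put $y=z-F(z)$ and $g=\min(z,F(z))$. Then $y_+=z-g$ and
$$\mathcal N(y)+q=F(z-g)-F(z)+g.$$
Hence $\|z-z^*\|\le\|g\|+\|y-y^*\|\le(1+C_1(1+L))\|g\|$. ∎

### 3.1. The case of symmetrizable $H_+$-matrix

Let $PA$ be symmetric, and use this $P$ in the inner product. Then $F$ is the gradient of
$$E(z)=\tfrac12(Az,z)+(q,z)+\sum_ip_i\int_0^{z_i}\Psi_i(t)\,dt,$$
and hence

$$E(x)\le E(z)+(F(z),x-z)+\tfrac L2\|x-z\|^2.\tag{3.5}$$

The matrix $P\langle A\rangle$ is also symmetric, so $(Az,z)\ge(\langle A\rangle|z|,|z|)\ge\lambda\|z\|^2$. Under (1.5), it follows that $E(z)\to\infty$ as $\|z\|\to\infty$ with $z\ge0$. The function $E$ need not be convex.

**Theorem 3.1.** *Let $A$ be a symmetrizable $H_+$-matrix, let $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$ be any splitting, and let $s\ge1$. Assume (1.2) and (1.5), with $l_1<\ell=2s/(2s+1)$ and $l_2$ arbitrary. Let $\Omega_2=\omega\Omega_1$, where*
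$$\omega\ge\frac{1500\,s^4\,(\|A\|+\|M\|+l_2)}{\ell-l_1}.$$

*(a) For every $q$ and every $z^{(0)}\in\mathbb R^n$, the sequence generated by Method 1.1 is bounded, $\sum_k\|r(z^{(k)})\|^2<\infty$, and every cluster point solves the QCP (1.1). In particular, a solution exists.*

*(b) For every $q$ outside a Lebesgue null set, which depends only on $A,\Phi,\Psi$, and for every $z^{(0)}$, the sequence converges R-linearly to a solution.*

*Proof.* Let $V=hE+\mathcal W$. By (3.4) and (3.5),

$$V(z')\le V(z)-\nu\mathcal R(z).\tag{3.6}$$

We have $H(-v,f)\ge v^2/b$ for all $v\ge0$ and all real $f$. Applying (3.5) with $x=z_+$ gives
$$V(z)\ge hE(z_+)+\sum_ip_iH(-(z_i)_-,f_i)-\frac{hL}2\|z_-\|^2\ge hE(z_+)+\frac1{2b}\|z_-\|^2.$$
Thus $V$ is bounded below and has bounded sublevel sets. Assertion (a) follows from (3.6) and the continuity of $r$.

For (b), take $q$ as in Lemma 3.4. By (2.2), $\|z^{(k+1)}-z^{(k)}\|\to0$, so the cluster set of the bounded sequence is connected. It consists of isolated solutions and is therefore a single point $z^*$.

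By (3.1), $|\min(z,F(z))|\le\max\{\beta,\omega\}|r|$. Lemma 3.4 then gives $\|z-z^*\|^2\le C_1\mathcal R(z)$ near $z^*$. Since $(f^*,z^*)=0$ and $\mathcal W(z^*)=0$, Lemma 3.3 and (3.5) yield
$$V(z)-V(z^*)\le Q(z)+\frac{hL}2\|z-z^*\|^2\le C_2\mathcal R(z)$$
near $z^*$, where we may take $C_2>\nu$. By (3.6), the nonnegative numbers $V(z^{(k)})-V(z^*)$ eventually contract by the factor $1-\nu/C_2$ at each step. Finally, for large $k$,
$$\|z^{(k)}-z^*\|^2\le C_1\mathcal R(z^{(k)})\le\frac{C_1}\nu\big(V(z^{(k)})-V(z^*)\big).$$
This proves (b). ∎

### 3.2. The case of general $H_+$-matrix

Let $0\le\sigma<\lambda$. Then $\langle A\rangle-\sigma I$ is a nonsingular $M$-matrix. For every such matrix $B$, there is a positive diagonal $P$ with $PB+B^TP$ positive definite [3, Chapter 6, Theorem 2.3]. With this $P$, there is $\mu>0$ such that

$$((A-\sigma I)x,x)\ge((\langle A\rangle-\sigma I)|x|,|x|)\ge\mu\|x\|^2\quad\text{for all }x.\tag{3.7}$$

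**Theorem 3.2.** *Let $A$ be any $H_+$-matrix, with any splitting of $A\Omega_1$ and any $s\ge1$. Assume (1.2) with $l_1<2s/(2s+1)$ and $l_2$ arbitrary. Suppose that each $t\mapsto\Psi_i(t)+\sigma t$ is nondecreasing, where $0\le\sigma<\lambda$. Then (1.1) has a unique solution $z^*$ for every $q$. There is a constant $C_0$, depending only on $s$ and $l_1$, such that Method 1.1 with $\Omega_2=\omega\Omega_1$ and $\omega\ge C_0L^2/\mu$ converges R-linearly to $z^*$ from every $z^{(0)}\in\mathbb R^n$.*

*Proof.* By (3.7), $(F(x)-F(y),x-y)\ge\mu\|x-y\|^2$. Hence $z\mapsto(z-\mu L^{-2}F(z))_+$ is a contraction, which gives existence and uniqueness.

Since $\mu\le L$, Lemma 3.2 applies if $C_0$ is large. Put $\xi=z-z^*$ and $\xi'=z'-z^*$. The constants $C_1,C_2,C_3$ below depend only on $s$ and $l_1$. From (3.4) and (2.2),

$$Q(z')-Q(z)\le-\nu\mathcal R(z)+5shL\|\xi\|\|r\|\le-\frac\nu2\mathcal R(z)+C_1h^2L^2\|\xi\|^2.\tag{3.8}$$

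Write $z'-z=-\beta f+g+(z'-\hat z)$, where $g=\hat z-z+\beta f\ge0$. We estimate the inner product of $\xi$ with each term.

If $z_i>0$ and $g_i>0$, then $g_i=\beta f_i-u_i$ and $0<u_i<\beta f_i$. Thus $z_i\le\beta u_i\le\beta^2r_i$ and $z_ig_i\le\beta^3R_i$. As $z^*\ge0$, we obtain
$$(\xi,g)\le(z,g)\le\beta^3\mathcal R(z).$$
Next, using $(z^*,f^*)=0$, $f^*\ge0$ and $z_-\le\beta|r|$,
$$(\xi,f)\ge h\mu\|\xi\|^2-(z_-,f^*)\ge h\mu\|\xi\|^2-\beta\mathcal R(z)-\beta hL\|\xi\|\|r\|.$$
Finally, $(\xi,z'-\hat z)\le4s^2hL\|\xi\|\|r\|$ and $\|z'-z\|^2\le25s^2\mathcal R(z)$. Together these estimates give

$$\tfrac12\|\xi'\|^2-\tfrac12\|\xi\|^2\le-(\beta h\mu-C_2h^2L^2)\|\xi\|^2+C_2\mathcal R(z).\tag{3.9}$$

Set $K=2(C_2+1)/\nu$ and $U(z)=\frac12\|\xi\|^2+KQ(z)$. By (3.8) and (3.9), for large $C_0$,

$$U(z')-U(z)\le-(\beta h\mu-C_3h^2L^2)\|\xi\|^2-\mathcal R(z)\le-h\mu\|\xi\|^2-\mathcal R(z).\tag{3.10}$$

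Moreover, $\mathcal W(z)\ge(f,z_-)$ and $z_-\le|\xi|$, so
$$Q(z)\ge(f-f^*,z_-)\ge-hL\|\xi\|^2.$$
Hence $U(z)\ge\frac14\|\xi\|^2$ if $C_0\ge4K$. Summing (3.10) shows that $z^{(k)}\to z^*$. Near $z^*$, Lemma 3.3 gives $U\le\frac12\|\xi\|^2+4K\beta^2\mathcal R$. By (3.10), $U(z^{(k)})$ therefore decreases geometrically for large $k$. ∎

### 3.3. The case of noncontractive obstacle

We now drop the Lipschitz condition on $\Phi$. Instead, suppose that $\Phi$ is continuous and that, for some $c\in\mathbb R^n$,

$$c\le\Phi(z)\le z\qquad\text{whenever }z\ge c.\tag{3.11}$$

The components of $\Phi$ may be coupled.

**Theorem 3.3.** *Let $A$ be a symmetrizable $H_+$-matrix. Let $\Psi$ satisfy (1.2) and (1.5), let $\Phi$ be continuous and satisfy (3.11), and let $z^{(0)}\ge c$. Assume one of the following conditions.*

*(a) The splitting and $s$ are arbitrary, $\Omega_2=\omega\Omega_1$, and*
$$\omega\ge(s+\tfrac12)\,l_2+22s^3(\|A\|+\|M\|).$$

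*(b) The splitting is an $H$-splitting, and $\Omega_1,\Omega_2$ are any positive diagonal matrices with $\rho(\delta_1)<1$. Each $t\mapsto\Psi_i(t)-\sigma t$ is nonincreasing for some $0\le\sigma<\lambda$, and $s$ is sufficiently large.*

*Then the iterates are bounded and every cluster point solves (1.1). If, in addition, $\Phi_i(z)<z_i$ whenever $z\ge c$ and $z_i>c_i$, then the sequence converges for almost every $q$.*

*Proof.* Translate so that $c=0$. Since $z'\ge\Phi(z)$, all iterates satisfy $z\ge0$ and $u\ge0$. We show that there are $\nu_1,C>0$ with

$$E(z')\le E(z)-\nu_1\|r\|^2,\qquad\|z'-z\|\le C\|r\|.\tag{3.12}$$

In case (a), Lemma 2.1 applies, and $\hat z=z-g$ with $g=\min(u,\beta f)$. We have $|r|\le|g|$ and $(f,g)\ge\|g\|^2/\beta$. Put $\eta=4s^2hL_0$. By (2.2) and (2.3),
$$(f,z'-\hat z)\le\eta(1+\eta)\|g\|^2,\qquad\|z'-z\|\le(1+\eta)\|g\|.$$
Thus (3.5) gives
$$h\big(E(z')-E(z)\big)\le\Big[-\frac1\beta+(1+\eta)^2\Big(\eta+\frac{hL}2\Big)\Big]\|g\|^2.$$
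Since $(1+\eta)^{-2}\ge1-2\eta$, the bracket is negative if $(\beta+2)\eta+\beta hL/2<1$. This inequality is equivalent to
$$\omega>(s+\tfrac12)l_2+(8s^3+12s^2+s+\tfrac12)L_0,$$
which holds by assumption.

In case (b), $\Omega_2+M_{\Omega_1}$ is an $H_+$-matrix. The standard bound $|B^{-1}|\le\langle B\rangle^{-1}$ for $H$-matrices gives
$$|x^{(j+1)}-x^{(j)}|\le\delta_1|x^{(j)}-x^{(j-1)}|.$$
Also $(\Omega+M)(y^1-y^0)=-2(\Omega-A)r$. Hence the inner sequence, continued indefinitely, has a limit $\bar y$, and
$$\|y^s-y^0\|\le C\|r\|,\qquad\|y^s-\bar y\|\le o(1)\|r\|,$$
where $o(1)\to0$ as $s\to\infty$, uniformly in $z$ and $q$.

Put $d=\bar y_+-u$ and $\Delta=z'-z=y_+^s-u$. Passing to the limit in (2.1) gives $\bar y_-=f+\Omega^{-1}Ad$. Thus $\min(u+d,f+\Omega^{-1}Ad)=0$, so $\|r\|\le C\|d\|$ and $\|\Delta-d\|\le o(1)\|d\|$. As $u\ge0$,
$$(F(z),\Delta)=(\Omega\bar y_-,y_+^s-u)-(Ad,\Delta)\le\|\Omega\|\|y^s-\bar y\|^2-(Ad,\Delta).$$
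The upper bound on the slopes of $\Psi$ now gives
$$E(z')-E(z)\le(F(z),\Delta)+\tfrac12(A\Delta,\Delta)+\tfrac\sigma2\|\Delta\|^2\le-\Big(\frac{\lambda-\sigma}2-o(1)\Big)\|d\|^2.$$
This proves (3.12) for large $s$.

Since $E$ is coercive on the nonnegative orthant, (3.12) implies that the iterates are bounded, that $r\to0$, and that the cluster set is connected. Under the additional assumption, the nonnegative solutions of (1.1) are those of $\min(z,F(z))=0$. By Lemma 3.4, they are isolated for almost every $q$. ∎

**Remark 3.1.** The coefficient $s+\frac12$ in (a) cannot be reduced. Take $n=1$ and $\Phi=0$, and let $\Psi$ be bounded, $l_2$-Lipschitz and of slope $l_2=2\omega/B_h-A$ near a positive solution $z^*$. By Remark 2.1, $z'-z^*=-(z-z^*)$ near $z^*$, so the iteration cycles. Here $\omega/l_2\to s+\frac12$ as $\omega\to\infty$.

## 4. Sharpness and examples

In Sections 4.1 and 4.2, the $H_+$-matrix $A$, the matrix $\Omega_1$, the splitting and $s$ are arbitrary but fixed. We take $\Omega_2=\omega\Omega_1$ and use the Euclidean norm.

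### 4.1. The case of a critical obstacle

**Proposition 4.1.** *Let $\Phi(z)=-\ell z$. For every sufficiently large $\omega$, there are a vector $q$ and a bounded $\Psi$, with nondecreasing components and $l_2=12s^2L_0$, such that Method 1.1 has a cycle of length two. One point of the cycle satisfies both inequalities in (1.1), and neither point is a solution.*

*Proof.* Let $e_1$ be the first unit vector. Put $\tau=\beta/(1+\ell)$, $z^+=\tau e_1$ and $z^-=-\ell\tau e_1$. The corresponding vectors $u$ are $\beta e_1$ and $-2se_1$. Let $\delta=4s^2\beta hL_0$, and take $\omega$ so large that $\beta\delta\le1$.

For $i\ge2$, set $\Psi_i=0$ and $q_i=2\omega$. For large $\omega$ we have $f_i\ge1$ and $r_i=0$ at both points. If $f_1>0$, then $\|r\|\le\beta$ and $\|\varepsilon\|\le\delta<1$. By (2.3), $z_i'=\hat z_i=0$ for $i\ge2$.

At $z^+$, prescribe $f_1=1+2\delta$. The sequence $Y^j$ from the proof of Lemma 2.1 then satisfies $Y_1^j=\beta-(2j+1)f_1$ for $j\le s$, because these numbers are nonnegative for $j<s$. Hence $y_1^s\le-2\beta\delta+\delta<0$, and the next iterate is $\Phi(z^+)=z^-$.

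At $z^-$, prescribe $f_1=\vartheta\in[1-\delta,1+\delta]$. Since $(1-\ell^2)\tau=1$,
$$\hat z_1=\ell^2\tau+2s-\alpha\vartheta=\tau-\alpha(\vartheta-1).$$
The number $z_1'$ depends continuously on $\vartheta$ and differs from $\hat z_1$ by at most $\delta$. Some $\vartheta$ in the interval therefore gives $z_1'=\tau$, and the next iterate is $z^+$.

To realize these two values of $f_1$, set $q_1=0$, take $\Psi_1$ affine on $[-\ell\tau,\tau]$, and extend it continuously by constants. Its slope on this interval is
$$\omega(1+2\delta-\vartheta)/\beta-a_{11}\in[0,12s^2L_0].$$
Finally, $u\ge0$ and $f>0$ at $z^+$, while $r_1\ne0$ at both points. ∎

Thus the bound on $l_1$ is exact in both Theorem 3.1 and Theorem 3.2, even for feasible initial vectors.

### 4.2. The case of nonsymmetrizable matrix

We need an algebraic fact from the theory of stable polynomials, for which we claim no novelty. It is closely related to the work of Al Ahmadieh and Vinzant [1, Section 6]. The direct proof below uses an argument of Gårding's type [9], the Rayleigh inequality of Brändén [4], and the classical cycle criterion for symmetrizability.

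**Lemma 4.1.** *Let $A$ be real and irreducible. If $A+D$ has only real eigenvalues for every real diagonal $D$, then $A$ is symmetrizable.*

*Proof.* We first show that $A+Z-xI$ is nonsingular whenever $\operatorname{Im}x>0$ and $Z$ is diagonal with $\operatorname{Im}Z\le0$. Use induction on the number of nonreal entries of $Z$; the hypothesis is the initial case.

Suppose that $Z_{ii}$ is real, and put $g(x)=((A+Z-xI)^{-1})_{ii}$. Adding $t$ to $Z_{ii}$ multiplies the determinant by $1+tg(x)$. By the induction hypothesis, $g$ takes no nonzero real value on the upper half-plane. It is holomorphic there, and $g(x)\sim-1/x$ at infinity. Its image is thus open and connected and avoids the real axis, so $\operatorname{Im}g>0$. Hence $1+tg(x)\ne0$ for $\operatorname{Im}t\le0$, completing the induction.

Next let $D$ be real with $A+D$ nonsingular, put $G=(A+D)^{-1}$, and take $i\ne j$. Adding $\zeta$ and $\zeta'$ to the $i$th and $j$th diagonal entries multiplies $\det(A+D)$ by
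$$(1+\zeta G_{ii})(1+\zeta'G_{jj})-\zeta\zeta'G_{ij}G_{ji}.$$
Letting $x\to0$ above and applying Hurwitz's theorem, we see that this nonzero polynomial has no zero with $\operatorname{Im}\zeta,\operatorname{Im}\zeta'<0$. If $G_{ij}G_{ji}=-\theta^2$ with $\theta>0$, then $1/\zeta=-G_{ii}+\mathrm i\theta$ and $1/\zeta'=-G_{jj}+\mathrm i\theta$ give such a zero. By continuity, it follows that

$$\operatorname{adj}(A+D)_{ij}\operatorname{adj}(A+D)_{ji}\ge0\quad\text{for all real diagonal }D.\tag{4.1}$$

Sending the remaining diagonal entries to infinity and taking leading coefficients proves (4.1) for every principal submatrix of $A$. In particular, $a_{ij}a_{ji}\ge0$.

Call a cycle of distinct indices *balanced* if the products $\pi_+$ and $\pi_-$ of the entries along its two orientations agree. Suppose that some cycle is unbalanced. Take a shortest one, orient it so that $\pi_+\ne0$, and label it $1,\dots,k$, where $k\ge3$.

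This cycle has no chord. Indeed, if $a_{ij}\ne0$ for nonadjacent $i,j$, then the arc $i\to j$ and the forward path from $j$ to $i$ form a shorter cycle with nonzero product. That cycle is balanced, so $a_{ji}\ne0$. Multiplying the balance identities of the two shorter cycles and cancelling $a_{ij}a_{ji}$ would give $\pi_+=\pi_-$.

For the principal submatrix on $1,\dots,k$ and the pair $(1,k)$, inequality (4.1) now becomes
$$\big(a_{1k}t+(-1)^ka_{12}\cdots a_{k-1,k}\big)\big(a_{k1}t+(-1)^ka_{21}\cdots a_{k,k-1}\big)\ge0.$$
Here $t$ is the principal minor of $A+D$ on $2,\dots,k-1$, and it takes every real value as $D$ varies. The left side has degree at most two in $t$ and discriminant $(\pi_+-\pi_-)^2>0$. It therefore changes sign, a contradiction.

All cycles are thus balanced. By irreducibility every arc lies on a cycle, so $a_{ij}\ne0$ implies $a_{ji}\ne0$ and $a_{ij}/a_{ji}>0$. The product of these ratios along every closed walk is $1$. Hence $p_1=1$ and $p_j=p_ia_{ij}/a_{ji}$ consistently define positive numbers with $p_ia_{ij}=p_ja_{ji}$. ∎

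**Theorem 4.1.** *Let $A$ be an irreducible $H_+$-matrix. Fix $\Omega_1$, a splitting of $A\Omega_1$, an integer $s\ge1$ and $l_1\ge0$. The following statements are equivalent.*

*(i) For every $l_2$ there is $\omega_0$ with the following property. For all $\omega\ge\omega_0$, all $\Phi,\Psi$ satisfying (1.2) and (1.5), and all $q,z^{(0)}\in\mathbb R^n$, the iterates of Method 1.1 with $\Omega_2=\omega\Omega_1$ are bounded and cluster only at solutions of (1.1).*

*(ii) The matrix $A$ is symmetrizable and $l_1<2s/(2s+1)$.*

*If (ii) fails, there is a single $l_2$ for which a counterexample with bounded $\Psi$ exists for every sufficiently large $\omega$.*

*Proof.* Theorem 3.1 shows that (ii) implies (i), and Proposition 4.1 handles $l_1\ge\ell$. Suppose that $A$ is not symmetrizable. By Lemma 4.1 and a real shift, there is a real diagonal $D$ such that $A+D$ has an eigenvalue $\mathrm i\theta$ with $\theta>0$.

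Let $e=(1,\dots,1)^T$. For $t\in[-1,1]$, take
$$\Phi=0,\qquad q=-Ae,\qquad\Psi(z)=(D+tI)\max\{-e,\min\{z-e,e\}\}.$$
These data satisfy (1.2) and (1.5) with $l_2=\|D\|+1$. The vector $e$ is a solution. By Remark 2.1, near $e$ we have
$$z'-e=T_t(z-e),\qquad T_t=I-hB_h(A+D+tI).$$

Choose disjoint discs of radius less than $\frac12\min\{1,\theta\}$ around the distinct eigenvalues of $A+D$. As $h\to0$, the matrix $\beta^{-1}B_h(A+D+tI)-tI$ tends to $A+D$, uniformly in $t$. Its eigenvalues can be labelled continuously in $t$. For small $h$, one branch therefore stays in the disc around $\mathrm i\theta$.

Consequently $B_h(A+D+tI)$ has a continuous nonreal eigenvalue $\zeta(t)$, bounded independently of $h$, with $\operatorname{Re}\zeta(-1)\le-\beta/2$ and $\operatorname{Re}\zeta(1)\ge\beta/2$. For small $h$,
$$|1-h\zeta(-1)|>1>|1-h\zeta(1)|.$$
Hence some $T_t$ has a nonreal eigenvalue of modulus one. On the corresponding real invariant plane, $T_t$ is conjugate to a nontrivial rotation. A sufficiently small ellipse around $e$ is then invariant under the iteration and contains no fixed point. By (2.2), every solution is a fixed point. Thus an orbit on this ellipse has no solution among its cluster points. ∎

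### 4.3. Discussions

**The range of condition (1.3).** Let $\tilde\delta=\Omega_1\delta_1\Omega_1^{-1}$, which equals $\delta_1$ for scalar $\Omega_1$. For other $\Omega_1$, the proof in [21] interchanges $\delta_2$ with powers of $\delta_1$. The identity $\Omega_1\delta_1^j\delta_2=\tilde\delta^j\Omega_1\delta_2$ justifies the resulting estimate if $\|\delta_1\|_2$ is replaced by $\|\tilde\delta\|_2$ in (1.3). We use this reading.

Put $K=(\Omega+\langle M\rangle)^{-1}\ge0$. Both $\langle M\rangle-|N|$ and $\Omega-|\Omega-A|$ are at most $\langle A\rangle$ entrywise, so
$$I-\tilde\delta\le2K\langle A\rangle.$$
Choose $v\ge0$ with $\|v\|_2=1$ and $\langle A\rangle v=\lambda v$. Then $1-\|\tilde\delta\|_2\le2\lambda\|Kv\|_2$. Also
$$\Omega_1\delta_2v=K(l_1|A|+l_2I)v\ge(l_1\lambda+l_2)Kv.$$
Hence $2\|\Omega_1\delta_2\|_2\ge(l_1+l_2/\lambda)(1-\|\tilde\delta\|_2)$, and (1.3) implies (1.4). In particular, $l_1<\frac12$ and $l_2<\lambda$. Every such problem falls under Theorem 3.2 with $\sigma=l_2$, for every $s$.

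**Problems with many solutions.** Let $\Phi(0)=0$, $l_1<\ell$ and $\Psi_i(t)=\tau\sin t$, where
$$\tau>\|q\|_\infty+\tfrac{5\pi}2\|A\|_\infty.$$
Consider the $2^n$ boxes whose sides are $[\pi/2,3\pi/2]$ or $[3\pi/2,5\pi/2]$. On each box, $F_i$ has strictly opposite signs on the two faces normal to the $i$th axis. By the Poincaré–Miranda theorem, $F$ has a zero in the interior of each box, and these zeros solve (1.1). For symmetrizable $A$, Theorem 3.1 therefore applies to problems with at least $2^n$ solutions.

**The test problems of [21].** Both use $\Phi=\arctan$, a multiple of $\sin$ for $\Psi$, and $z^{(0)}=0$. Since $l_1=1$, they violate (1.3). The first system matrix is symmetric. The second is symmetrized by giving the grid point $(i,j)$ the weight $3^{-i-j}$. Condition (3.11) holds with $c=0$, so Theorem 3.3(a) shows that the iterates approach the solution set for every grid size and every amplitude of the sine. The value of $\omega$ it requires is larger than those used in the experiments of [21].

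## 5. Conclusions

For irreducible $H_+$-matrices, under (1.2) and (1.5), we have characterized when a large scalar ratio of the parameter matrices frees the GMMS method from any restriction on $l_2$. The matrix must be symmetrizable, and $l_1$ must be less than $2s/(2s+1)$. Neither an $H$-splitting nor uniqueness of the solution is needed, and convergence is linear for almost every $q$. Without symmetrizability, a lower bound on the slopes of $\Psi$ suffices under the same sharp restriction on $l_1$.

The threshold for $l_1$ and the coefficient of $l_2$ in Theorem 3.3(a) are exact. The other constants in the bounds on $\omega$ have not been optimized, and we make no claim that large $\omega$ is the fastest choice in practice.
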